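# Independent Learning in Monotone Mean-Field Games at the Single-Agent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary mean-field games model long-term interaction among many agents. Finite-time guarantees for learning them have mostly required a contraction condition, usually enforced by heavy regularization. It has been unclear whether Lasry–Lions monotonicity suffices instead. We show that it does under the average-reward criterion, even when each of $N$ agents sees only its own states and rewards along one trajectory. At every time $t$, the policies being played have exploitability $\tilde O(t^{-1/2}+N^{-1/2})$, and both exponents are optimal. The proof builds on the occupancy-measure treatment of Markov decision contests, with averaging over agents in place of averaging over iterations.

## 1 Introduction

In a mean-field game, an agent's reward depends on the other agents only through their empirical distribution. The game is *monotone* if moving the population toward some behaviour does not make that behaviour relatively more attractive. Congestion is the standard example.

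In long-term problems, basic questions about learning these games have remained open. Yardim et al. (2024) observe that the guarantees known for stationary games require heavy regularization, which leaves a bias that does not vanish. Zeng et al. (2024) note that finite-time results under monotonicity require it too. Even with a finite horizon and a central coordinator, the Nash regret bound of Hu and Zhang (2024) is $\tilde O(T^{11/12}+TN^{-1/6})$.

Colaço Carr et al. (2026) solve a different problem, reinforcement learning with pairwise preferences, by treating it as a skew-symmetric game over average-reward occupancy measures. Linear flow equations describe these measures, and any average of them is realized by a stationary policy. Their algorithm averages over iterations. A population also averages occupancy measures, and it does so at every timestep. If each agent's update is *linear* in occupancy space, the agents' estimation errors cancel. We use this observation to prove three results.

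1. A linear iteration solves monotone equations from biased evaluations while keeping the residual small at every query (Section 5).
2. Independent agents that use this iteration have exploitability $\tilde O(t^{-1/2}+N^{-1/2})$ at all times. Their Nash regret is therefore $\tilde O(\sqrt T+T/\sqrt N)$ (Section 6).
3. Neither exponent can be improved (Section 7).

Thus, until it reaches the mean-field approximation error, a population learns an equilibrium at the rate at which one agent learns a bandit.

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite, let $\mathcal Z=\mathcal S\times\mathcal A$, and let $d=|\mathcal Z|$. Products ($\circ$) and quotients of vectors are coordinatewise. Unit vectors are written $\mathbf e_z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Policies and Occupancy Measures

Fix a transition function $P$. A stationary policy $\pi$ has state-transition matrix $P_\pi$, stationary distribution $\mu^\pi$, and **occupancy measure** $x^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. We assume there are $\tau\ge1$ and $\nu>0$ such that, for all $\pi$ and $s$,
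$$\sum_{m\ge0}\|P_\pi^m(s,\cdot)-\mu^\pi\|_1\le\tau,\qquad \mu^\pi(s)\ge\nu .$$
Such constants exist whenever every $P_\pi$ is irreducible and aperiodic.

Let $C$ be the $|\mathcal S|\times d$ matrix whose column $(s,a)$ is $\mathbf e_s-P(\cdot|s,a)+\mathbf 1/|\mathcal S|$. The flow equations and normalization together define
$$X=\{x\ge0:\ Cx=\mathbf 1/|\mathcal S|\}.$$
Every $x^\pi$ lies in $X$. Conversely, every $x\in X$ is the occupancy measure of the policy $\pi(a|s)\propto x(s,a)$ (Puterman, 1994, Chapter 8; Colaço Carr et al., 2026, Section 4).

### 2.2 Monotone Games

There are $N\ge2$ agents. At time $t$, agent $i$ has state-action pair $Z_t^i=(S_t^i,A_t^i)$, and the population is $\hat x_t=\frac1N\sum_i\mathbf e_{Z_t^i}$. The agent receives $R_t^i\in[0,1]$ with mean $r(\hat x_t)(Z_t^i)$ and moves according to $P(\cdot|Z_t^i)$. Given the past and the current pairs, all rewards and transitions are independent.

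**Definition 2.1.** The game is **monotone** with constant $L\ge1$ if $r:\mathrm{Dist}(\mathcal Z)\to[0,1]^{\mathcal Z}$ satisfies, for all $x,x'$,
$$\langle r(x)-r(x'),x-x'\rangle\le0,\qquad \|r(x)-r(x')\|_\infty\le L\|x-x'\|_1 .$$

All games below are monotone. Strict monotonicity is not assumed.

**Example 2.2 (Contests).** If $M$ is skew-symmetric with entries in $[-1,1]$, then $r(x)=(\mathbf 1+Mx)/2$ is monotone. Its mean-field equilibria are the solutions of the Markov decision contest with preference margin $M$.

An agent's payoff is the limit superior of its expected average reward.

**Definition 2.3.** The **exploitability** $\mathrm{Expl}(\boldsymbol\pi)$ of a stationary profile $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ is the supremum of the payoff that one agent can gain by deviating. A deviation may depend on all agents' histories and current states.

### 2.3 Independent Learning

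An **independent learner** observes only its own states, actions and rewards. It knows $N,L,\tau,\nu$ and the time, but not $P$ or $r$. There is no simulator, reset or communication. If $\boldsymbol\pi_t$ is the profile in use at time $t$, the **Nash regret** is $\sum_{t\le T}\mathrm{Expl}(\boldsymbol\pi_t)$.

## 3 Related Work

Table 1 compares our result with earlier guarantees. Appendix A gives more detail and credits the techniques we use.

**Table 1.** Finite-time learning guarantees for mean-field games.

| | Structure | Horizon | Independent | Monotone rate |
|---|---|---|---|---|
| Guo et al. (2019) | contraction | $\infty$ | no | n/a |
| Yardim et al. (2023) | contraction | $\infty$ | yes | n/a |
| Zeng et al. (2024) | herding | $\infty$ | no | n/a |
| Hu and Zhang (2024) | monotone | finite | no | $T^{-1/12}+N^{-1/6}$, time-averaged |
| Yardim et al. (2025) | monotone | stateless | yes | down to $N^{-1/4}$ |
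| **This paper** | monotone | $\infty$ | yes | $t^{-1/2}+N^{-1/2}$, every $t$ |

The columns are:

- *Structure:* the main assumption on the game.
- *Horizon:* the horizon of each agent's problem. Stateless games are our case $|\mathcal S|=1$. Finite-horizon games are a different model.
- *Independent:* whether the guarantee is for $N$ independent learners.
- *Monotone rate:* the exploitability obtained for merely monotone rewards, omitting logarithms and problem constants.

## 4 Equilibria in Occupancy Space

### 4.1 History-Dependent Deviations

Deviations can be bounded without leaving $X$.

**Lemma 4.1.** *Let $x_i=x^{\pi_i}$ and $\bar x=\frac1N\sum_ix_i$. Then*
$$\mathrm{Expl}(\boldsymbol\pi)\le\max_i\max_{x'\in X}\langle r(\bar x),x'-x_i\rangle+6L\sqrt{d/N}.$$

*Proof.* See Appendix B.1.

### 4.2 Centred Occupancy Measures

For positive $x\in X$, let $\Pi_x$ be the orthogonal projector onto the kernel of $C\,\mathrm{diag}(x)$. Its range consists of the relative changes $u$ for which $x\circ(\mathbf 1+u)$ still satisfies the equations defining $X$.

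**Definition 4.2.** A positive $x\in X$ is **$(\rho,\varepsilon,\theta)$-centred** if $\|\Pi_x(x\circ\rho+\varepsilon\mathbf 1)\|\le\theta\varepsilon$. A profile is **$(\varepsilon,\theta)$-centred** if every $x_i$ is $(r(\bar x),\varepsilon,\theta)$-centred.

A centred point approximately maximizes $\langle\rho,x\rangle+\varepsilon\sum_z\log x(z)$ over $X$. The condition involves $x\circ\rho$, which an agent can estimate without dividing by small probabilities.

**Lemma 4.3 (Properties of centred points).**

1. *If $x$ is $(\rho,\varepsilon,1)$-centred, then $\langle\rho,x'-x\rangle\le2d\varepsilon$ for all $x'\in X$.*
2. *If $x$ and $x'$ are $(\rho,\varepsilon,1/20)$-centred, then $x\le2x'$. Moreover, $\|\Pi_x(x\circ f)\|\le2\|\Pi_{x'}(x'\circ f)\|$ for every vector $f$.*
3. *Let $x\in X$ be positive, $\Pi_xu=u$, $\|u\|\le1/2$ and $x'=x\circ(\mathbf 1+u)$. Then*
$$\|\Pi_{x'}(x'\circ\rho+\varepsilon\mathbf 1)\|\le\tfrac32\|\Pi_x(x\circ\rho+\varepsilon\mathbf 1)-\varepsilon u\|+\varepsilon\|u\|^2 .$$

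*Proof.* See Appendix B.2.

### 4.3 Tilted Policies

The **tilt** of $\pi$ by $u$ is the policy $\pi^u(a|s)\propto\pi(a|s)(1+u(s,a))$. The next lemma lets an agent move almost linearly in $X$ without knowing $P$.

**Lemma 4.4.** *Let $x=x^\pi$ be positive.*

1. *If $\|\hat C-C\,\mathrm{diag}(x)\|\le\Delta\le\nu/(6\tau d)$, the projector $\hat\Pi$ onto $\ker\hat C$ satisfies $\|\hat\Pi-\Pi_x\|\le9\tau d\Delta/\nu$.*
2. *Suppose that $\Pi_xu=u$, that $\|u\|_\infty,\|\hat u\|_\infty\le1/2$, and that $\|u-\hat u\|_\infty\le\alpha\le\nu/(30\tau)$. Then $\pi^{\hat u}$ has occupancy measure $x\circ(\mathbf 1+u')$, where $\Pi_xu'=u'$ and $\|u'-u\|_\infty\le30\tau\alpha/\nu$.*

*Proof.* See Appendix B.3.

## 5 Tracking with Biased Feedback

### 5.1 Challenges with Standard Methods

A finite population biases reward estimates by $\delta\approx N^{-1/2}$. With regularization weight $\varepsilon$, this bias can displace the solution by $\delta/\varepsilon$. The usual analysis then gives error $\varepsilon+\delta/\varepsilon$, which is at least of order $N^{-1/4}$.

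We need a method whose residual is $\tilde O(\delta)$. It must also keep the residual small at every query, because the agents play every query. Finally, it must be linear, so that noise cancels across agents.

### 5.2 Anchored Tracking

Algorithm 1 seeks a zero of $G(y)=G_0(y)+\varepsilon y$ from approximate evaluations of $G_0$. It maintains a list $\mathcal L$ of anchors $(c,h)$, each of which adds $(y-c)/h$ to the operator. A brief anchored stage at each timescale removes the residual accumulated at shorter timescales.

> **Algorithm 1: Anchored Tracking**
>
> **Input:** an integer $q\ge3$ and $\eta,\varepsilon>0$. Set $n=q^2$ and $h_m=\eta n^m$. Let $m_*\ge0$ be least with $h_{m_*}\ge1/\varepsilon$.
>
> $\mathrm{Move}_0(\mathcal L,x)$: Set $y\gets x$. Repeat $q$ times: query $y$, receive an answer $\hat g$, and set
> $$y\gets\frac{x+\eta\sum_{(c,h)\in\mathcal L}c/h-\eta\hat g}{1+\eta\varepsilon+\eta\sum_{(c,h)\in\mathcal L}1/h}.$$
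>
> $\mathrm{Settle}_m(\mathcal L,x)$: Apply $\mathrm{Move}_m(\mathcal L,\cdot)$ $q$ times in succession, starting at $x$.
>
> $\mathrm{Move}_m(\mathcal L,x)$, for $m\ge1$: Compute $\mathrm{Settle}_{m-1}(\mathcal L\cup\{(x,h_{m-1})\},x)$. Starting there, apply $\mathrm{Move}_{m-1}(\mathcal L,\cdot)$ $n$ times.
>
> Each routine returns its last point. **Return** $\mathrm{Settle}_{m_*}(\emptyset,0)$.

Denote the queries by $v^1=0,v^2,\dots,v^K$, the answers by $\hat g^1,\dots,\hat g^K$, and the output by $v^{K+1}$.

**Lemma 5.1 (Tracking Lemma).**

1. *We have $K\le3q^4\max\{1,1/(\eta\varepsilon)\}$ and $v^k=-\sum_{l<k}w_{kl}\hat g^l$. The weights depend only on $(q,\eta,\varepsilon)$. They satisfy $0\le w_{kl}\le\eta$ and $\varepsilon\sum_lw_{kl}\le1$.*
2. *Let $B$ be the closed ball of radius $1/2$ about $0$ in a Euclidean space. Suppose $G_0$ is $L$-Lipschitz on $B$ and $\langle G_0(y)-G_0(y'),y-y'\rangle\ge0$ there. Let $\eta=1/(2L)$, and suppose*
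$$\|G(0)\|\le\gamma\le\frac{\varepsilon}{30q^2},\qquad \frac{2^{1-q}}{\eta}\le\delta\le\frac{\gamma}{25q^6}.$$
*If $\|\hat g^l-G_0(v^l)\|\le\delta$ for all $l<k$, then*
$$\|G(v^k)\|\le12q^2\gamma,\qquad \varepsilon\|v^k\|\le13q^2\gamma .$$
*If in addition $k=K+1$, then $\|G(v^{K+1})\|\le12q^5\delta$.*

*Proof.* See Appendix B.4.

## 6 Crowd Path Following

### 6.1 The Algorithm

Each agent lowers $\varepsilon$ in small steps and runs Algorithm 1 to stay centred. A phase has about $1/\varepsilon$ batches of about $1/\varepsilon$ timesteps each. Such short batches leave a small error in each agent's occupancy measure that does not shrink with $\varepsilon$. Centredness tolerates this error. Rewards depend only on the population, whose error is smaller by a factor of $\sqrt N$.

Fix a failure probability $p\in(0,1/2)$ and a sufficiently large absolute constant $c$. Let $q\ge3$ be least with $2^{q-1}\ge2\cdot10^7Lq^{10}\sqrt N$, and set
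$$\iota=c\log\frac{Nd\tau L}{\nu p},\qquad \theta=\frac1{40000\,q^4},\qquad \eta=\frac1{2L}.$$
For a phase with weight $\varepsilon$, let $K$ be the number of queries of Algorithm 1, and set
$$\delta=\frac{\theta\varepsilon}{250q^6},\qquad \alpha=\frac{\theta\nu\delta}{240\tau L\sqrt d},$$
$$b_0=\Big\lceil\iota\Big(\frac{153\tau^2d^2}{\nu\alpha}\Big)^2\Big\rceil,\qquad b=\Big\lceil\frac{25600\tau^2dK\iota}{\theta^2}+\frac{12L\tau}\alpha\Big\rceil .$$

> **Algorithm 2: Crowd Path Following** (run separately by each agent)
>
> **Warm-up.** Play uniformly for $\lceil c\iota\tau^4d^4/(\nu^3\theta^2)\rceil$ steps and form the empirical transition function. In that model, approximately maximize $\sum_z\log x(z)$ to obtain an occupancy measure $\tilde x>0$ whose projector satisfies $\|\tilde\Pi\mathbf 1\|\le\theta/4$. Let $\pi$ be its policy, or the uniform policy if no positive measure exists. Set $\varepsilon\gets2/\theta$.
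>
> **While** $\alpha\ge4Ld\sqrt{\iota/N}$:
>
> 1. *Estimate the flow equations.* Play $\pi$ for $b_0$ steps. Let $\hat\Pi$ project onto the kernel of
> $$\hat C=\frac1{b_0}\sum_t(\mathbf e_{S_t}-\mathbf e_{S_{t+1}}+\mathbf 1/|\mathcal S|)\,\mathbf e_{Z_t}^\top .$$
> 2. *Track.* Run Algorithm 1 in $\mathbb R^{\mathcal Z}$. For each query $\hat u$, let $\bar u$ be $\hat u$ clipped to $[-\frac12,\frac12]^{\mathcal Z}$. Play $\pi^{\bar u}$ for $b$ steps, and answer $-\hat\Pi(\hat z+\varepsilon\mathbf 1)$, where
> $$\hat z=\frac1b\sum_t\frac{R_t\mathbf e_{Z_t}}{\mathbf 1+\bar u}.$$
> 3. *Update.* Replace $\pi$ with its tilt by the clipped output. Set $\varepsilon\gets(1-\theta/(4\sqrt d))\varepsilon$.
>
> **Afterwards,** play $\pi$ forever.

The schedule is deterministic, so the agents stay synchronized. The updates use only linear algebra in dimension $d$.

### 6.2 Convergence

**Theorem 6.1.** *Suppose that every agent runs Algorithm 2. With probability at least $1-p$, simultaneously for all $t\ge1$,*
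$$\mathrm{Expl}(\boldsymbol\pi_t)\le\Lambda\Big(\frac1{\sqrt t}+\frac1{\sqrt N}\Big),\qquad \Lambda=\tilde O\Big(\frac{d^4\tau^3L^2}{\nu^2}\Big).$$
*Here $\tilde O$ hides powers of $\log(Nd\tau L/(\nu p))$. On the same event, the Nash regret is at most $\Lambda(2\sqrt T+T/\sqrt N)$ for every $T$.*

*Proof.* See Appendix B.5.

The proof bounds the right side of Lemma 4.1. Averaging over $i$ gives the same bound on $\max_{x'\in X}\langle r(\bar x),x'-\bar x\rangle$. So the stationary policy with occupancy measure $\bar x$ is also an approximate equilibrium of the unregularized mean-field game.

## 7 Lower Bounds

**Proposition 7.1.** *The following hold for monotone games with two actions, at most two states, $L=\tau=1$ and $\nu\ge1/2$.*

1. *For all independent learners and every $T$, some game has $\mathbb E\,\mathrm{Expl}(\boldsymbol\pi_T)\ge1/(12\sqrt T)$. Some game also has expected Nash regret at least $\sqrt T/12$.*
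2. *There is a game in which every stationary profile has exploitability at least $1/(8\sqrt N)$.*

*Proof.* See Appendix B.6.

Part (2) uses a deviation that observes the other agents' states, as Definition 2.3 allows.

## 8 Conclusion

Monotonicity suffices for independent agents to learn stationary equilibria under the average-reward criterion (Theorem 6.1). The rate holds for the policies actually played, and its exponents in $t$ and $N$ are optimal (Proposition 7.1). The result assumes ergodic transitions that do not depend on the population, and it does not address the discounted criterion. The constants and the dependence on $d,\tau,L,\nu$ are large, and we do not claim that they are tight.

## A Related Work (Extended)

**Monotone games.** The monotonicity condition is due to Lasry and Lions (2007). Hu and Zhang (2024) and Aydın et al. (2026) express finite-horizon games as monotone inclusions over occupancy measures. For average reward, Akbas et al. (2026) study regularized games through contraction. The closest work on independent learning is that of Yardim et al. (2023, 2025), which assumes either contraction or a single state.

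**Last iterates.** For two-player zero-sum games with bandit feedback, Fiegel et al. (2025) show that uncoupled learners cannot guarantee a root-mean-square last-iterate rate better than $t^{-1/4}$. Theorem 6.1 is consistent with this, because it gives the rate $t^{-1/2}$ only while $t\lesssim N$.

**Techniques.** Lemma 4.3 adapts standard facts about short-step interior-point methods (Nesterov and Nemirovskii, 1994). The use of a barrier's local norm to absorb bandit noise follows Abernethy et al. (2008). Algorithm 1 builds on the proximal point method (Rockafellar, 1976) and recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024). Recursive regularization controls the residual of the output, whereas Lemma 5.1 controls it at every query.

## B Proofs

For any state distribution $\mu$, we have $\mu-\mu^\pi=(\mu-\mu P_\pi)\sum_m(P_\pi^m-\mathbf 1\mu^\pi)$. Hence
$$\|\mu-\mu^\pi\|_1\le\tau\|\mu-\mu P_\pi\|_1. \tag{1}$$

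### B.1 Proof of Lemma 4.1

Whatever agent $i$ does, the other agents follow independent chains whose laws converge to the $x_j$. A variance bound gives
$$\limsup_t\mathbb E\|\hat x_t-\bar x\|_1\le2/N+\sqrt{d/N}\le3\sqrt{d/N}.$$
So replacing $r(\hat x_t)$ with $r(\bar x)$ changes agent $i$'s payoff by at most $3L\sqrt{d/N}$.

Under any deviation, the average law of $Z_1^i,\dots,Z_T^i$ satisfies the flow equations up to a telescoping error of $2/T$. Its limit points therefore lie in $X$. Without deviation, it converges to $x_i$. Subtracting the two payoffs proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Let $W$ be the row space of $C$. Every $w\in W$ is orthogonal to differences of points in $X$. Also, $\Pi_xf$ is the shortest vector of the form $f-x\circ w$ with $w\in W$. So a $(\rho,\varepsilon,\theta)$-centred point satisfies
$$\rho=w-\varepsilon(\mathbf 1+a)/x\quad\text{for some } w\in W \text{ and } \|a\|\le\theta. \tag{2}$$

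(a) If $\theta\le1$, then $0\le\mathbf 1+a\le2$. By (2), $\langle\rho,x'-x\rangle\le\varepsilon\sum_z(1+a_z)\le2d\varepsilon$. This is part (1).

(b) Write (2) for both $x$ and $x'$, subtract, and take the inner product with $x-x'$. With $t_z=x(z)/x'(z)$, this gives
$$\sum_z\big[(1+a'_z)t_z+(1+a_z)/t_z-2-a_z-a'_z\big]=0.$$
Each term is at least $-(\sqrt{1+a_z}-\sqrt{1+a'_z})^2\ge-(a_z-a_z')^2$. So the negative terms total at least $-0.01$. A term with $t_z\notin[1/2,2]$ would be at least $0.95\cdot2.5-2.1>0.01$, which is impossible.

Thus $x\le2x'$. The rest of part (2) follows from $\|\Pi_x(x\circ f)\|=\min_{w\in W}\|x\circ(f-w)\|$.

(c) Let $g=\Pi_x(x\circ\rho+\varepsilon\mathbf 1)-\varepsilon u$. Choose $w\in W$ with $x\circ(\rho-w)+\varepsilon\mathbf 1=g+\varepsilon u$. Then
$$x'\circ(\rho-w)+\varepsilon\mathbf 1=(\mathbf 1+u)\circ g+\varepsilon\,u\circ u .$$
Taking norms proves part (3). ∎

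### B.3 Proof of Lemma 4.4

(a) Let $h\in\mathbb R^{\mathcal S}$ have arithmetic mean $\bar h$. Set $w=C^\top h$ and $\phi(s)=\sum_a\pi(a|s)w(s,a)$. Then
$$\phi=h-P_\pi h+\bar h\mathbf 1,\qquad \|\phi\|_\infty\le\sqrt d\,\|x\circ w\|/\nu .$$
We have $\bar h=\langle\mu^\pi,\phi\rangle$ and $h-\langle\mu^\pi,h\rangle\mathbf 1=\sum_m(P_\pi^m-\mathbf 1\mu^\pi)\phi$. Hence $\|h\|_\infty\le3\tau\|\phi\|_\infty$. So $C\,\mathrm{diag}(x)$ has full row rank, and its singular values are at least $\sigma=\nu/(3\tau d)$.

(b) The singular values of $\hat C$ are at least $\sigma/2$. Applying each matrix to the kernel of the other gives $\|(I-\Pi_x)\hat\Pi\|\le\Delta/\sigma$ and $\|(I-\hat\Pi)\Pi_x\|\le2\Delta/\sigma$. Part (1) follows from
$$\hat\Pi-\Pi_x=(I-\Pi_x)\hat\Pi-\Pi_x(I-\hat\Pi).$$

(c) Since $x\circ(\mathbf 1+u)\in X$, it is the occupancy measure of $\pi^u$. The ratio $\pi^{\hat u}(a|s)/\pi^u(a|s)$ is a product of two factors in $[1-2\alpha,1+2\alpha]$. By (1), the two stationary distributions differ by at most $5\tau\alpha$ in $\ell_1$. Their ratios are therefore within $5\tau\alpha/\nu$ of $1$, and the ratios of the occupancy measures are within $20\tau\alpha/\nu$ of $1$.

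Multiplying by $1+u(z)\le3/2$ bounds $\|u'-u\|_\infty$. Finally, $\Pi_xu'=u'$ because $x$ and $x\circ(\mathbf 1+u')$ both lie in $X$. ∎

### B.4 Proof of Lemma 5.1

**Part (1).** Each new point is a convex combination of earlier points and $-\hat g/\varepsilon$. The coefficients are fixed, and the last is at most $\eta\varepsilon$. The claims about the weights follow by induction.

The number of queries is $K=q^2(n+q)^{m_*}$. We use the stated bound on $K$ only for parameters that satisfy the inequalities in part (2), and it is asserted only for those. They give $\eta n^{q-1}\ge1/\delta\ge1/\varepsilon$, so $m_*\le q-1$. For $m\le q$,
$$(n+3)^m\le(n+q)^m\le3n^m. \tag{3}$$
The bound on $K$ now follows from the minimality of $m_*$.

**Part (2).** Fix the errors in the first $k-1$ answers and set the later errors to zero. We analyze the variant that projects each new point onto $B$. Step (f) shows that the projection is never active.

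(a) *Resolvents.* Identify a list $\mathcal L$ with the operator $F(y)=G(y)+\sum_{(c,h)\in\mathcal L}(y-c)/h$. This operator is strongly monotone with modulus $\lambda=\varepsilon+\sum1/h$. Let $\mathcal N$ be the normal cone of $B$, and define
$$J_h^F=(I+h(F+\mathcal N))^{-1},\qquad \mathrm{res}_F(y)=\mathrm{dist}(-F(y),\mathcal N(y)).$$
The operator $F+\mathcal N$ is maximal monotone. So $J_h^F$ is $(1+h\lambda)^{-1}$-Lipschitz, it fixes the unique zero of $F+\mathcal N$, and $I-J_h^F$ is nonexpansive (Bauschke and Combettes, 2017, Chapter 23).

Since $y=J_h^F(y+hf)$ for every $f\in(F+\mathcal N)(y)$, all $x,y\in B$ satisfy
$$\mathrm{res}_F(J_h^Fx)\le\|x-J_h^Fx\|/h\le\mathrm{res}_F(y)+\|x-y\|/h. \tag{4}$$

Define ideal maps by $I_0^F=J_\eta^F$ and $I_m^F=(I_{m-1}^F)^n\circ J^F_{h_{m-1}}$, where $\circ$ here means composition. By (4), these maps never increase $\mathrm{res}_F$. The map $I_m^F$ contains at least $n^m$ copies of $J_\eta^F$, so it is $(1+h_m\lambda)^{-1}$-Lipschitz. In every call to $\mathrm{Settle}_m$ we have $h_m\lambda\ge1$, so this constant is at most $1/2$.

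(b) *Positions.* Let $E_m=3\eta\delta(n+3)^m$. By (3), $E_m\le9\delta h_m$ for $m\le m_*+1$. We claim that $\mathrm{Move}_m(F,x)$ ends within $E_m$ of $I_m^Fx$.

Let $y_0=x,y_1,\dots,y_q$ be the points of $\mathrm{Move}_0$. The error-free update is a $\frac12$-contraction with fixed point $J_\eta^Fx$. Hence
$$\|y_j-J_\eta^Fx\|\le2^{-j}\|x-J_\eta^Fx\|+2\eta\delta. \tag{5}$$
For $j\ge q-1$, this is at most $3\eta\delta=E_0$.

Assume the claim at level $m$. After $j$ calls, $\mathrm{Settle}_m(F,x)$ is within $2E_m$ of $(I_m^F)^jx$. For $j\ge q-1$, it is therefore within $3E_m$ of the zero of $F+\mathcal N$.

In $\mathrm{Move}_{m+1}(F,x)$, the zero of the anchored operator is $J_{h_m}^Fx$. After $j\le n$ further calls, the point is within $(3+j)E_m\le E_{m+1}$ of $(I_m^F)^jJ_{h_m}^Fx$. This proves the claim at level $m+1$.

(c) *Residuals of outputs.* We claim that if $\mathrm{Move}_m(F,\cdot)$ starts at a point $x$ within $E_{m+1}$ of $\bar y\in B$, then
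$$\mathrm{res}_F(\text{output})\le\mathrm{res}_F(\bar y)+9n^2\delta(m+2). \tag{6}$$
Set $h_{-1}=\eta$ and $Y=\|x-J^F_{h_{m-1}}x\|/h_{m-1}$. By (4), $Y\le\mathrm{res}_F(\bar y)+9n^2\delta$.

For $m=0$, the optimality condition of the projection gives
$$\mathrm{res}_F(y_{j+1})\le\|x-y_{j+1}\|/\eta+\delta+L\|y_{j+1}-y_j\|. \tag{7}$$
By (5), the output has residual at most $Y+7\delta$, which proves (6).

For $m\ge1$, step (b) shows that the last inner call starts within $E_m$ of a point with residual at most $Y$. Applying (6) at level $m-1$ proves the claim.

Set $\beta=12q^5\delta\ge9n^2\delta(m_*+2)$. The last call in any $\mathrm{Settle}_m$ starts within $3E_m$ of a zero. So every $\mathrm{Settle}$ ends with residual at most $\beta$ for its own operator.

(d) *Residuals of starting points.* Suppose $\mathrm{res}_F(x)\le a$. By (b) and (6), the $q$ calls made by $\mathrm{Settle}_m(F,x)$ start with residual at most $a+\beta$.

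In $\mathrm{Move}_m(F,x)$, adding the anchor does not change the residual at $x$. The anchored stage ends at a point $y$ with
$$\mathrm{res}_F(y)\le\beta+\|y-x\|/h_{m-1}\le\beta+a+27\delta\le a+2\beta .$$
By (6), each of the remaining $n$ calls ends with residual at most $a+\beta$.

So starting residuals grow by at most $2\beta$ per level. Every call starts with residual at most $a_*=\gamma+2q\beta$ for its own operator, and $a_*+\delta\le2\gamma$.

(e) *Residuals of all points.* By (4) and (5), every point of a $\mathrm{Move}_0$ is within $2\eta(a_*+\delta)\le4\eta\gamma$ of that call's start. By (7), its residual for that call's operator is at most $9\gamma$.

An anchor $(c,h_m)$ stays active for $q(n+q)^m\le3qn^m$ consecutive calls to $\mathrm{Move}_0$, beginning at $c$. Throughout those calls, $\|y-c\|/h_m\le12q\gamma$. At most $q-1$ anchors are active at once. Therefore every point satisfies
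$$\mathrm{res}_G(y)\le9\gamma+12q(q-1)\gamma\le12q^2\gamma .$$

(f) *Removing the projection.* Strong monotonicity of $G+\mathcal N$ gives
$$\varepsilon\|y\|\le\mathrm{res}_G(y)+\gamma\le13q^2\gamma<\varepsilon/2 .$$
So every point is interior. The projection is inactive, and $\mathrm{res}_G(y)=\|G(y)\|$. The bound on the output is the last statement of step (c). ∎

### B.5 Proof of Theorem 6.1

Consider one phase. Let $x_i$ be the occupancy measure of agent $i$'s base policy, and write $\Pi_i=\Pi_{x_i}$. For $k\le K+1$, let $y_i^k$ be the occupancy measure of that policy's tilt by $\bar u_i^k$. Let $\bar y^k=\frac1N\sum_iy_i^k$.

(a) *Martingale decomposition.* Suppose an agent follows a stationary policy with occupancy measure $y$. Define
$$\Phi(s)=\sum_{m\ge0}\big(\mathbb E[\mathbf e_{Z_m}\mid S_0=s]-y\big),\qquad D_t=\mathbf e_{Z_t}-y+\Phi(S_{t+1})-\Phi(S_t).$$
Then $\|\Phi(s)\|_1\le\tau$, and $D_t$ is a martingale difference with $\|D_t\|_1\le4\tau$.

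For batch $l$, define the noise
$$\zeta_i^l=\frac1b\sum_t\frac{\big(R_t^i-r(\hat x_t)(Z_t^i)\big)\mathbf e_{Z_t^i}+r(\bar y^l)\circ D_t^i}{\mathbf 1+\bar u_i^l}.$$
Its accumulated effect is $\xi_i^k=\sum_{l<k}w_{kl}\Pi_i\hat\Pi_i\zeta_i^l$.

(b) *The good event.* We show that, with probability at least $1-p/2$, the following hold in all phases, for all agents and batches:
$$\|\hat\Pi_i-\Pi_i\|\le\alpha, \tag{8}$$
$$\Big\|\hat z_i^l-\zeta_i^l-\frac{y_i^l\circ r(\bar y^l)}{\mathbf 1+\bar u_i^l}\Big\|\le\alpha, \tag{9}$$
$$\|\xi_i^k\|\le\frac\theta{20},\qquad\Big\|\frac1N\sum_ix_i\circ\xi_i^k\Big\|_1\le\alpha. \tag{10}$$

For (8), each summand of $\hat C$ equals $C\,\mathrm{diag}(\mathbf e_{Z_t})+(P(\cdot|Z_t)-\mathbf e_{S_{t+1}})\mathbf e_{Z_t}^\top$. By (a) and Azuma's inequality, each entry of $\hat C-C\,\mathrm{diag}(x_i)$ is at most $17\tau\sqrt{\iota/b_0}$ in absolute value. The spectral norm is at most $d$ times this. Lemma 4.4(1) and the choice of $b_0$ give (8).

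For (9), condition on the start of the batch. The agents' chains are then independent. Hoeffding's inequality and the definition of $\tau$ give
$$\frac1b\sum_t\|\hat x_t-\bar y^l\|_1\le d\sqrt{\iota/N}+\tau/b .$$
After the $\Phi$ terms telescope, the left side of (9) is at most $2Ld\sqrt{\iota/N}+6L\tau/b\le\alpha$.

For (10), reveal each timestep's actions and transitions one agent at a time, and then its rewards one agent at a time. All coefficients of the noise in batch $l$ are determined before that batch begins. Each coordinate of $\xi_i^k$ is thus a sum of at most $2Kb$ martingale differences bounded by $4\tau/b$. Azuma's inequality gives
$$\|\xi_i^k\|\le8\tau\sqrt{dK\iota/b}\le\theta/20 .$$
The population average has $N$ times as many differences, each with a bound $N$ times smaller. Its $\ell_1$ norm is at most $8\tau d\sqrt{K\iota/(bN)}\le\sqrt{d/N}\le\alpha$.

Each scalar inequality above fails with probability at most $2e^{-\iota}$. Every phase has $\varepsilon\ge\alpha\ge N^{-1/2}$, so the number of inequalities is polynomial in $N,d,\tau,L,1/\nu,\iota$. A union bound applies when $c$ is large.

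(c) *The warm-up.* Let $\delta_P=\theta\nu/(144\tau^2d^{3/2})$. With probability at least $1-p/2$, two events hold for all agents. First, by (a) and Azuma's inequality, every pair is visited in at least a $\nu/(2|\mathcal A|)$ fraction of the warm-up. Second, by concentration of empirical distributions, every estimated transition row is within $\delta_P$ of the true row in $\ell_1$.

By (1), every occupancy measure of the estimated model is within $\tau\delta_P<\nu$ of the true occupancy measure of its policy. Applying this to the uniform policy shows that the model has a positive occupancy measure. The maximizer of $\sum_z\log x(z)$ satisfies $\tilde\Pi\mathbf 1=0$, so $\tilde x$ exists.

Let $x$ be the true occupancy measure of the policy of $\tilde x$, and let $\tilde C$ be the model's version of $C$. Then $\|\tilde C\,\mathrm{diag}(\tilde x)-C\,\mathrm{diag}(x)\|\le4\tau\delta_P$. Lemma 4.4(1) gives $\|\Pi_x\mathbf 1\|\le\theta/2$. For $\varepsilon=2/\theta$ and every $\rho\in[0,1]^{\mathcal Z}$,
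$$\|\Pi_x(x\circ\rho+\varepsilon\mathbf 1)\|\le1+\varepsilon\theta/2=\theta\varepsilon .$$
So the first phase starts from an $(\varepsilon,\theta)$-centred profile.

The rest of the proof is deterministic. In steps (d)–(g), assume that a phase starts $(\varepsilon,\theta)$-centred, and set $\gamma=\theta\varepsilon$.

(d) *The population operator.* By Lemma 4.3(2), $x_i\le2x_j$ for all $i,j$, and every vector $f$ satisfies
$$\max_i\|\Pi_i(x_i\circ f)\|\le2\Big(\frac1N\sum_j\|\Pi_j(x_j\circ f)\|^2\Big)^{1/2}. \tag{11}$$
Equip $\prod_i\mathrm{range}(\Pi_i)$ with the inner product $\frac1N\sum_i\langle v_i,v_i'\rangle$. For $\|v\|\le1/2$, define
$$\bar x(v)=\frac1N\sum_ix_i\circ(\mathbf 1+v_i),\qquad G_0(v)_i=-\Pi_i\big(x_i\circ r(\bar x(v))+\varepsilon\mathbf 1\big).$$
The inequalities $x_i\le2x_j$ ensure that $\bar x(v)\ge0$, so $\bar x(v)\in X$. The map $G_0$ is $L$-Lipschitz, $\|G_0(0)\|\le\gamma$, and
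$$\langle G_0(v)-G_0(v'),v-v'\rangle=-\langle r(\bar x(v))-r(\bar x(v')),\,\bar x(v)-\bar x(v')\rangle\ge0 .$$
The choices of $q,\theta,\delta$, together with $\varepsilon\ge N^{-1/2}$, give the remaining hypotheses of Lemma 5.1(2).

(e) *The population runs Algorithm 1.* Let $u_i^k=\Pi_i\hat u_i^k$ and $v_i^k=u_i^k-\xi_i^k$. By linearity,
$$v_i^k=\sum_{l<k}w_{kl}\hat f_i^l,\qquad\text{where }\ \hat f_i^l=\Pi_i\hat\Pi_i(\hat z_i^l-\zeta_i^l+\varepsilon\mathbf 1).$$
So the $v^k$ are the points of Algorithm 1 when its answers are $-\hat f^l$. Write $\rho^l=r(\bar x(v^l))$ and $f^l=-G_0(v^l)$. We show by induction that $\|\hat f_i^l-f_i^l\|\le\delta$ for all $i$ and $l\le K$.

Assume this for $l<k$. Lemma 5.1 gives $\|f^l-f^1\|\le26q^2\gamma$ for $l\le k$. Apply (11) to $\rho^l-\rho^1$, and use $\|f_i^1\|\le\gamma$ and $\varepsilon\sum_lw_{kl}\le1$. For every $i$ and $l\le k$, we obtain
$$\|f_i^l\|\le53q^2\gamma,\qquad\|v_i^k\|\le54q^2\theta,\qquad\|u_i^k\|\le55q^2\theta. \tag{12}$$

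Since $\hat\Pi_i\hat u_i^k=\hat u_i^k$, (8) gives $\|\hat u_i^k-u_i^k\|\le\alpha\|\hat u_i^k\|$. Hence $\|\hat u_i^k\|\le110q^2\theta\le1/2$, and no clipping occurs.

Set $\alpha'=30\tau\alpha/\nu=\theta\delta/(8L\sqrt d)$. By Lemma 4.4(2), $y_i^k=x_i\circ(\mathbf 1+\tilde u_i^k)$, where $\Pi_i\tilde u_i^k=\tilde u_i^k$ and $\|\tilde u_i^k-u_i^k\|_\infty\le\alpha'$. Combining this with (10) gives
$$\|\tilde u_i^k-v_i^k\|\le\theta/10,\qquad\|r(\bar y^k)-\rho^k\|_\infty\le2L\alpha'\le\delta. \tag{13}$$

We also have $\|y_i^k/(\mathbf 1+\hat u_i^k)-x_i\|_1\le4\alpha'$. For $k\le K$, (9) and (13) therefore give $\|\hat z_i^k-\zeta_i^k-x_i\circ\rho^k\|\le7L\alpha'$. Using (8) and $\varepsilon\le2/\theta$,
$$\|\hat f_i^k-f_i^k\|\le7L\alpha'+\alpha(1+\varepsilon\sqrt d)\le\delta .$$
This completes the induction. In particular, (12) and (13) hold for every $k\le K+1$.

(f) *Every profile played is centred.* By (12) and (13), $\|\tilde u_i^k\|\le55q^2\theta$. So $\varepsilon\|\tilde u_i^k\|^2\le\gamma/10$. Lemma 4.3(3) and (13) give
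$$\|\Pi_{y_i^k}(y_i^k\circ r(\bar y^k)+\varepsilon\mathbf 1)\|\le\tfrac32\big(\|G(v^k)_i\|+\delta+\gamma/10\big)+\gamma/10. \tag{14}$$
By (12), $\|G(v^k)_i\|\le107q^2\gamma$. The right side of (14) is thus at most $200q^2\gamma\le\varepsilon$. Every profile played in the phase is $(\varepsilon,1)$-centred.

(g) *The next phase starts centred.* Let $\omega_l=\varepsilon w_{K+1,l}$ for $1\le l\le K$, and let $\omega_0=1-\sum_{l\ge1}\omega_l$. Applying Lemma 5.1 on the real line, with $G_0\equiv-\gamma$ and exact answers, shows that $\omega_0\gamma\le12q^5\delta$.

Let $\psi=\rho^{K+1}-\omega_0\rho^1-\sum_{l\ge1}\omega_l\rho^l$. Then
$$-G(v^{K+1})_i=\Pi_i(x_i\circ\psi)+\omega_0f_i^1-\sum_{l\ge1}\omega_l(\hat f_i^l-f_i^l).$$
The last two terms have total norm at most $13q^5\delta$. Lemma 5.1 gives $\|G(v^{K+1})\|\le12q^5\delta$. So the root mean square of $\|\Pi_i(x_i\circ\psi)\|$ over $i$ is at most $25q^5\delta$. By (11), every agent has
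$$\|G(v^{K+1})_i\|\le63q^5\delta\le\gamma/10 .$$

By (14), the new base profile is $(\varepsilon,\theta/2)$-centred. Replacing $\varepsilon$ with $\varepsilon'=(1-\theta/(4\sqrt d))\varepsilon$ adds at most $\theta\varepsilon/4$ to the norm in Definition 4.2. Since $3\varepsilon/4\le\varepsilon'$, the profile is $(\varepsilon',\theta)$-centred.

(h) *The rate.* By (c) and (g), every phase starts centred. By (f) and Lemmas 4.1 and 4.3(1), throughout a phase with weight $\varepsilon$,
$$\mathrm{Expl}(\boldsymbol\pi_t)\le2d\varepsilon+6L\sqrt{d/N}. \tag{15}$$
That phase lasts $b_0+Kb=\tilde O(d^5\tau^6L^3\nu^{-4}\varepsilon^{-2})$ steps. Summing the geometric series over the phases so far, and adding the warm-up, gives
$$t=\tilde O(d^{11/2}\tau^6L^3\nu^{-4}\varepsilon^{-2}).$$
Hence $2d\varepsilon\le\Lambda/\sqrt t$.

When the loop ends, the profile is centred with $\varepsilon=\tilde O(d^{3/2}\tau L^2/(\nu\sqrt N))$, and (15) holds forever. During the warm-up, exploitability is at most $1\le\Lambda/\sqrt t$. Summing over $t\le T$ gives the bound on Nash regret. ∎

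### B.6 Proof of Proposition 7.1

(a) Take one state and two actions with Bernoulli rewards that do not depend on the population. Let the means be $1/2\pm\Delta$, where $\Delta=1/(6\sqrt T)$. Consider the two games obtained by swapping the means.

Agent 1's observations up to time $T$ have relative entropy at most $16T\Delta^2$ between these games. By Pinsker's inequality, their total variation distance is at most $1/2$. So, at each $t\le T$, the agent's probabilities of choosing the worse action in the two games sum to at least $1/2$. The two expected exploitabilities therefore sum to at least $\Delta$. Taking $t=T$, or summing over $t\le T$, proves part (1).

(b) Let $\mathcal S=\mathcal A=\{-1,1\}$, and let every transition be uniform. Take the game of Example 2.2 with
$$M((s,a),(s',a'))=(as'-sa')/2 .$$
By skew-symmetry, the mean rewards sum to $N/2$ at every timestep. So, under any stationary profile, some agent $i$ has payoff at most $1/2$.

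Let this agent deviate to the sign of $\sum_{j\ne i}S_t^j$. Its own state has mean zero and is independent of the others' actions. By Khintchine's inequality, its payoff becomes
$$\frac12+\frac1{4N}\,\mathbb E\Big|\sum_{j\ne i}S_t^j\Big|\ge\frac12+\frac{\sqrt{(N-1)/2}}{4N}\ge\frac12+\frac1{8\sqrt N}.$$
This proves part (2). ∎
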